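# Convex reformulation of bounded integer quadratic programs without binary expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let (QP) denote the minimization of an arbitrary quadratic function over the integer points of a rational polytope in $\mathbb R^n$. The MIQCR method makes (QP) convex by expanding each variable in base 2. This costs about $n\log u$ integer variables when the variables range over $\{0,\dots,u\}$. We show that the expansion can be avoided. In polynomial time, we build a mixed-integer semidefinite program with the same optimal value and the same optimal $x$. It has $n(n+3)/2$ general integer variables and $O(n\log L)$ binary variables, where $L$ is the encoding length, and its only non-linear constraint is $y\succeq xx^T$. A variant handles continuous variables with no convexity assumption.

For a box in fixed dimension, the number of integer variables thus falls from $\Theta(\log u)$ to $O(\log\log u)$. We prove two lower bounds for formulations of the box that do not depend on the objective and have polylogarithmically many linear or three-dimensional conic constraints. If $y\succeq xx^T$ is added as a constraint and $n\ge20$, then $\Omega(\log\log u)$ integer variables are necessary. If it is dualized into the objective, as in MIQCR, and $n\ge5$, then $\Omega(\log u/\log\log u)$ are necessary.

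**Key words:** General integer programming, quadratic programming, convex reformulation, integer semidefinite programming, extended formulations, lower bounds

## 1 Introduction

We study quadratic programs in general integer and real variables, written as

$$(MQP)\quad\begin{cases}\text{Min } & f(x)=x^TQx+c^Tx\\ \text{s.t. } & Dx\le e\\ & x_i\in\mathbb Z\quad i\in I=\{1,\dots,n\}\\ & x_i\in\mathbb R\quad i\in J=\{n+1,\dots,N\}\end{cases}$$

where $Q$ is any symmetric matrix and $D$ has $m$ rows. The data are integers of total encoding length $L$. We assume that $P=\{x:Dx\le e\}$ is bounded and that the feasible set $F$ is non-empty. When $J$ is empty, we call the program (QP). The *box* is the case $F=\{0,\dots,u\}^n$. Logarithms are in base 2.

Billionnet, Elloumi and Lambert [4] turn (MQP) into a convex mixed-integer program, provided that $f$ is convex in the real variables. Their method, MIQCR, introduces variables $y_{ij}$ and enforces $y_{ij}=x_ix_j$ through the binary digits of $x$. The semidefinite constraint $y\succeq xx^T$ is only used to choose a convex objective function. Dür and Sotirov [8] reformulate general integer programs as binary or ternary semidefinite programs, following [15] for the 0-1 case. They also expand the variables, in unary, binary or ternary form.

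These reformulations make the number of integer variables grow at least linearly with the number of digits of the bounds. Yet that number is the main parameter in the complexity of convex integer programming [13]. We ask how many integer variables convexification really requires.

We show that it is enough to declare $y$ integer, to keep $y\succeq xx^T$ as a constraint, and to encode the exponent and a few leading digits of $n$ slack values (Theorem 1). The same construction removes the convexity assumption on the real variables (Theorem 2). For the box in fixed dimension $n\ge20$, we obtain the following numbers of integer variables. Here the other constraints are linear or three-dimensional conic, polylogarithmic in number, and independent of the objective.

| Role of $y\succeq xx^T$ | Necessary | Sufficient |
|---|---|---|
| Absent, or dualized as in MIQCR | $\Omega(\log u/\log\log u)$, Theorem 3 | $O(\log u)$, [4] |
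| Kept as a constraint | $\Omega(\log\log u)$, Theorem 4 | $O(\log\log u)$, Theorem 1 |

The main theorem of [4] says that dualizing the semidefinite constraint loses nothing in the continuous relaxation. The table shows that it loses exponentially in the number of integer variables.

The work closest to our construction is the algorithm of Ari and Hildebrand [1], which solves (QP) in polynomial time for fixed $n$. It covers $F$ by cells in which the slacks have fixed orders of magnitude, an idea also found in [7], and it uses the fact that short integer moves from a cell remain feasible. We borrow this geometry. Their treatment of each cell depends on $Q$, and their cells are exponentially many in $n$. We obtain one program, of polynomial size in every dimension, for all objectives. The convex hull of the points $(x,xx^T)$ over the whole lattice is studied in [5]. Wei, Xu and Yu [20] approach it by Chvátal–Gomory cuts that use the integrality of $y$.

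Lower bounds on the number of integer variables were proved in [12, 6] for linear formulations of 0-1 polytopes of growing dimension. They do not address the dependence on $u$. Fawzi [10] showed that the $3\times3$ semidefinite cone has no second-order cone representation. That result does not bound the size of formulations of a polytope, and it does not allow integer variables.

Section 2 recalls MIQCR and defines formulations. Section 3 treats the pure integer case and Section 4 the mixed case. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 The MIQCR method [4] and exact formulations

For the box, MIQCR writes $x_i=\sum_k2^kt_{ik}$ with binary $t_{ik}$ and linearizes the products $t_{ik}x_j$. The resulting constraints do not depend on $f$, and they imply $y=xx^T$. The objective becomes

$$f_\beta(x,y)=f(x)+\langle\beta,\,xx^T-y\rangle,$$

where $\beta$ is chosen so that $Q+\beta\succeq0$. The choice $\beta=-Q$ gives the linearization $\hat f=\langle Q,y\rangle+c^Tx$. We use the same notation for the linearization of any quadratic polynomial.

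In general, a *formulation* consists of a convex set $K$, in a space whose coordinates include $x$ and a symmetric matrix $y$, and an affine map $w$ with values in $\mathbb R^k$. A point $v\in K$ is *feasible* if $w(v)\in\mathbb Z^k$, and $k$ is the *number of integer variables*. A *lift* of $\xi\in F$ is a feasible point with $(x,y)=(\xi,\xi\xi^T)$.

In MIQCR, the new objective equals $f(x)$ at every feasible point. Under this requirement, the midpoint argument of Lubin, Vielma and Zadik [14] shows that no saving is possible. If $2^k<(u+1)^n$, two points of the box have lifts whose vectors $w$ agree modulo 2. The midpoint of these lifts is feasible, and no convex function equals $-\|x\|^2$ at all three points.

This requirement is stronger than optimization needs. We call a formulation *exact* if every point of $F$ has a lift and every feasible point satisfies

$$(x,y)\in\operatorname{conv}\{(\xi,\xi\xi^T):\xi\in F\}.$$

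Minimizing $\hat f$ over an exact formulation gives the optimal value for every quadratic function $f$.

## 3 Avoiding the binary expansion: the pure integer case

### 3.1 A semidefinite reformulation scheme

Let $d_i^T$ be row $i$ of $D$, and let $s_i(x)=e_i-d_i^Tx$ be its slack. Let $U\ge1$ be an integer upper bound on the slacks over $P$. Let $\Theta$ bound the absolute values of the $n\times n$ minors of $D$. Both can be computed in polynomial time.

Divide each interval $[2^a,2^{a+1}]$, for integers $0\le a\le\log U$, into $3n^3$ closed intervals of equal width, and add the interval $[0,0]$. Every $s\in\{0\}\cup[1,U]$ lies in one of these intervals whose width is at most $s/(3n^3)$.

A *strip* $\sigma$ is a row of $D$ together with one such interval $[l_\sigma,l_\sigma+\rho_\sigma]$. We write $d_\sigma$ and $s_\sigma$ for its row and its slack, and we set

$$g_\sigma(x)=(s_\sigma(x)-l_\sigma)(l_\sigma+\rho_\sigma-s_\sigma(x)).$$

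The set $\mathcal S$ of strips has $m(1+3n^3(1+\lfloor\log U\rfloor))$ elements. Give them distinct codes $\gamma_\sigma\in\{0,1\}^\nu$, where $\nu=\lceil\log|\mathcal S|\rceil$.

In the following program, $i$ ranges over the rows, $j$ over $\{1,\dots,n\}$ and $\sigma$ over $\mathcal S$:

$$(R)\quad\begin{cases}
\text{Min } & \langle Q,y\rangle+c^Tx\\
\text{s.t. } & \begin{pmatrix}1&x^T\\x&y\end{pmatrix}\succeq0 & (1)\\
& x\text{ and }y\text{ have integer entries} & (2)\\
& \lambda_{j\sigma}\ge0,\quad\sum_\sigma\lambda_{j\sigma}=1,\quad\sum_\sigma\lambda_{j\sigma}\gamma_\sigma\in\{0,1\}^\nu & (3)\\
& \hat g_\sigma(x,y)\ge-4U^2(1-\lambda_{j\sigma}) & (4)\\
& \sum_\sigma\mu_{i\sigma}d_\sigma=d_i,\quad|\mu_{i\sigma}|\le\Theta\sum_j\lambda_{j\sigma} & (5)\\
& 3n^2\sum_\sigma\rho_\sigma|\mu_{i\sigma}|\le s_i(x) & (6)
\end{cases}$$

The variables $\lambda$ and $\mu$ are continuous, and the absolute values are linearized with continuous variables. Constraints (3) are the usual logarithmic encoding of a choice [19]. A vertex of the cube is not a convex combination of other vertices, so for each $j$ exactly one $\lambda_{j\sigma}$ equals 1. We call that strip *selected*.

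**Theorem 1.** *Program (R) can be built in polynomial time. It has $n(n+3)/2$ general integer variables and $n\nu=O(n\log L)$ binary variables. Its constraints do not depend on $(Q,c)$ and form an exact formulation of $F$. Programs (R) and (QP) have the same optimal value, and the optimal solutions of (QP) are exactly the $x$-parts of those of (R).*

For the box we have $m=2n$ and $U=u$, so (R) has $O(n^2+n\log\log u)$ integer variables for $u\ge4$.

### 3.2 Proving that the reformulation is exact

The key fact is that every integer positive semidefinite matrix is the covariance matrix of a short integer random vector. For $M\succeq0$, write $\|b\|_M=(b^TMb)^{1/2}$.

**Lemma 1.** *Let $M\succeq0$ be an integer matrix of order $n$. There is a random vector $z$, taking finitely many values in $\mathbb Z^n$, such that $\mathbb Ez=0$, $\mathbb Ezz^T=M$, $\Pr(z=0)\ge1/2$, and every value of $z$ satisfies*

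$$|b^Tz|\le3n^2\|b\|_M\quad\text{for all }b\in\mathbb R^n.$$

*Proof.* We may assume $M\ne0$. Let $E$ be the range of $M$, a rational subspace of dimension $p\le n$.

1. We first find short integer vectors spanning $E$. A basis of the lattice $\Lambda=\mathbb Z^n\cap E$ extends to a basis of $\mathbb Z^n$. Hence the dual lattice $\Lambda^*$ is the orthogonal projection of $\mathbb Z^n$ on $E$. If $b\in\mathbb Z^n$ has a non-zero projection, then $b^TMb$ is a positive integer. So every non-zero vector of $M^{1/2}\Lambda^*$ has length at least 1.

   Banaszczyk's theorem [2] states that, in rank $p$, the last successive minimum of a lattice times the first minimum of its dual is at most $p$. Apply it to $M^{-1/2}\Lambda$, with the inverse taken on $E$. We obtain independent vectors $v_1,\dots,v_p\in\Lambda$ with $\|M^{-1/2}v_j\|\le n$. Thus $|b^Tv_j|\le n\|b\|_M$ for all $b$, and
   $$V=\tfrac14\sum_jv_jv_j^T\preceq\tfrac{n^3}4M.$$

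2. Next we build a real random vector. Put $\tau=2n^3$, and write $\tau M-V=\sum_{j=1}^na_ja_j^T$ with $a_j\in E$. Let $\zeta=\pm\sqrt n\,a_j$, with a uniform sign and a uniform index. It has mean 0 and covariance $\tau M-V$, and $|b^T\zeta|\le\sqrt2\,n^2\|b\|_M$.

3. We round $\zeta$ with the quadratic B-spline weights. A real number $\theta=a+\varphi$, with $a\in\mathbb Z$ and $|\varphi|\le1/2$, is rounded to $a-1$, $a$ or $a+1$ with probabilities
   $$\tfrac12\left(\tfrac12-\varphi\right)^2,\qquad\tfrac34-\varphi^2,\qquad\tfrac12\left(\tfrac12+\varphi\right)^2.$$
   Whatever $\theta$ is, the error has mean 0, variance exactly $1/4$, and absolute value at most $3/2$.

   Write $\zeta=\sum_j\theta_jv_j$ and, given $\zeta$, round the $\theta_j$ independently. The resulting vector $z'\in\Lambda$ has mean 0 and covariance $(\tau M-V)+V=\tau M$. Moreover,
   $$|b^Tz'|\le\left(\sqrt2+\tfrac32\right)n^2\|b\|_M\le3n^2\|b\|_M.$$

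4. Finally, by an independent choice, let $z=z'$ with probability $1/\tau$, and $z=0$ otherwise. □

*Proof of Theorem 1.* The size and the numbers of variables follow from the construction.

1. We prove that every $\xi\in F$ has a lift. Fix a maximal independent set $B_0$ of rows that are tight at $\xi$. Since $P$ is bounded and non-empty, $D$ has rank $n$. Among the row bases $B\supseteq B_0$, choose one that maximizes
   $$|\det D_B|\Big/\prod_{j\in B\setminus B_0}s_j(\xi).$$
   The denominator is positive, because every tight row lies in the span of $B_0$.

   Write $d_i=\sum_{j\in B}\mu_{ij}d_j$. Cramer's rule gives $|\mu_{ij}|=|\det D_{B-j+i}|/|\det D_B|\le\Theta$. We also have
   $$|\mu_{ij}|\,s_j(\xi)\le s_i(\xi).\tag{7}$$
   This is clear if $j\in B_0$ or $\mu_{ij}=0$. Otherwise $B-j+i$ is a basis containing $B_0$, and (7) follows from maximality.

   For each $j\in B$, select a strip of row $j$ that contains $s_j(\xi)$ and has width at most $s_j(\xi)/(3n^3)$. Give it the multipliers $\mu_{ij}$, set the other multipliers to 0, and take $(x,y)=(\xi,\xi\xi^T)$. Constraints (1), (2), (3) and (5) hold, and (6) follows from (7). Constraints (4) hold because $g_\sigma(\xi)\ge0$ for selected strips and $g_\sigma(\xi)\ge-4U^2$ for all strips.

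2. We now take any feasible point of (R). By (1) and (2), $M=y-xx^T$ is an integer positive semidefinite matrix. For a selected strip, (4) reads $g_\sigma(x)-d_\sigma^TMd_\sigma\ge0$. Since $g_\sigma\le\rho_\sigma^2$ everywhere, we get $\|d_\sigma\|_M\le\rho_\sigma$. By (5), only selected strips have non-zero multipliers. Hence, by (6),
   $$3n^2\|d_i\|_M\le3n^2\sum_\sigma\rho_\sigma|\mu_{i\sigma}|\le s_i(x).$$
   The vector $z$ of Lemma 1 therefore satisfies $|d_i^Tz|\le s_i(x)$ for all $i$, so $x+z\in F$. Moreover,
   $$\mathbb E(x+z)=x,\qquad\mathbb E(x+z)(x+z)^T=y.$$
   The formulation is thus exact, and the optimal values agree.

3. Lifts of optimal solutions of (QP) are optimal for (R). Conversely, at an optimal solution of (R), the optimal value equals $\mathbb Ef(x+z)$. Every point $x+z$ of positive probability is then optimal for (QP), and $x$ is one of them. □

*Remark 1.* The integrality of $y$ is essential to this proof. If $M=\varepsilon vv^T$ with $v=(1,\sqrt2)^T$ and $\varepsilon>0$, then $M\succeq0$, but no integer random vector has covariance $M$.

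*Remark 2.* For fixed $n$ there are polynomially many selections of strips. In a feasible selection the rows form a basis, so $\mu$ is determined. What remains is an integer semidefinite program in fixed dimension, which is solvable in polynomial time [13]. The polynomial solvability of (QP) in fixed dimension [1] can therefore be obtained by convex reformulation.

## 4 Dealing with non-convex continuous variables

Two changes are needed in the mixed case. Positive slacks can be smaller than 1, and only one block of $y$ is integer.

**Theorem 2.** *From (MQP), with no convexity assumption on $f$, one can build in polynomial time a mixed-integer semidefinite program with $n(n+3)/2$ general integer variables and $O(N\log L)$ binary variables, whose only non-linear constraint is (1). It has the same optimal value as (MQP), and the $x$-part of each of its optimal solutions is optimal for (MQP). Its constraints depend on $(Q,c)$ only through $L$.*

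*Proof.* Fix the integer part of an optimal solution of (MQP). It has polynomial length because $P$ is bounded. By Vavasis [18], a rational quadratic program over a non-empty polytope has a rational optimal solution of polynomial length. Hence there is an integer $L'$, given by a fixed polynomial in $L$, such that some optimal solution $\xi$ of (MQP) has all its slacks in $\{0\}\cup[2^{-L'},U]$.

Build (R) with $N$ in place of $n$ and with exponents $-L'\le a\le\log U$. In (2), require integrality only of $x_I$ and $y_{II}$. Step 1 of the proof of Theorem 1 gives a lift of $\xi$.

For steps 2 and 3, we extend Lemma 1 to a matrix $M\succeq0$ of order $N>n$ whose block $M_{II}$ is integer. Write
$$M_{JI}=AM_{II},\qquad M_{JJ}=AM_{II}A^T+M',\qquad M'=\sum_{j=1}^Na_ja_j^T.$$
Let $z_I$ be given by Lemma 1 for $M_{II}$. Independently, let $\zeta$ be 0 with probability $1/2$, and otherwise $\pm\sqrt{2N}\,a_j$ with a uniform sign and index. Then $z=(z_I,Az_I+\zeta)$ has mean 0 and covariance $M$, and $\Pr(z=0)\ge1/4$. Since
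$$\|b\|_M^2=\|b_I+A^Tb_J\|_{M_{II}}^2+\|b_J\|_{M'}^2,$$
we have $|b^Tz|\le(3n^2+\sqrt{2N})\|b\|_M\le3N^2\|b\|_M$.

As before, every feasible point now satisfies $x+z\in F$ and $\hat f=\mathbb Ef(x+z)$. Together with the lift of $\xi$, this proves the claims on optimal values and solutions. □

## 5 Bounding the number of integer variables from below

We call $K$ *elementary of size $r$* if it is defined by linear equations and $r$ constraints $G_j(v)\in C_j$. Here each $G_j$ is affine, and each $C_j$ is a convex cone in $\mathbb R^3$ containing 0. This covers linear inequalities, exponential cones and power cones. It also covers second-order cone and convex quadratic constraints, which split into linearly many three-dimensional ones [3]. The coefficients and the number of continuous variables are unrestricted.

We assume $k\ge1$, adding a dummy variable if necessary. The symbols $c_1,c_2,c_3$ denote positive absolute constants.

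### 5.1 Squares of affine functions on a planar grid

For an integer $T\ge2$, define a grid and a family of lines by

$$\mathcal G=\{0,\dots,T-1\}\times\{2T^2,\dots,3T^2-1\},\qquad\mathcal L=\{1,\dots,T\}\times\{1,\dots,3T^2\}.$$

For $g\in\mathcal G$ and $\ell=(a,b)\in\mathcal L$, put $t_\ell(g)=g_2-ag_1-b$. We call $(\ell,g)$ *incident* if $0\le t_\ell(g)<2T$. For fixed $g$ and $a$, each of these $2T$ values is attained by exactly one admissible $b$.

Both lower bounds rest on the following proposition.

**Proposition 1.** *Let $K$ be elementary of size $r$, with $k$ integer variables, and let $\Omega\subseteq\mathcal G$. Suppose that there are feasible points $p(g)$, for $g\in\Omega$, and affine functions $\phi_\ell$, for $\ell\in\mathcal L$, such that*

- *$|\phi_\ell(p(g))-t_\ell(g)^2|\le1$ for all $\ell$ and all $g\in\Omega$;*
- *$\phi_\ell\ge-1$ at every feasible point.*

*Then $(2k)^k(r+1)\ge c_1|\Omega|/(T^{5/2}\log T)$.*

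We need three lemmas. The first removes the integer variables. The idea of doing so at a cost $k^{O(k)}$ comes from Cevallos, Weltge and Zenklusen [6]. We need a local version, in which the error depends only on the points under consideration.

**Lemma 2.** *Let $Z$ be a non-empty finite set of feasible points whose vectors $w$ are congruent modulo $2k$. Let $\phi$ be affine, non-negative at all feasible points, and at most $\Delta$ on $Z$. Then $\phi\ge-\Delta$ on $K\cap\operatorname{aff}Z$.*

*Proof.* Choose $z_0,\dots,z_p\in Z$, with $p\le k$, whose images form an affine basis of $\operatorname{aff}w(Z)$. For $v\in K\cap\operatorname{aff}Z$, write $w(v)=w(z_0)+\sum_{j=1}^p\theta_j(w(z_j)-w(z_0))$. Choose $\varepsilon_j\in[0,1/(2k))$ such that $\theta_j/2+\varepsilon_j$ is a multiple of $1/(2k)$. The point
$$v'=\tfrac12v+\sum_j\varepsilon_jz_j+\Big(\tfrac12-\sum_j\varepsilon_j\Big)z_0$$
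is a convex combination of points of $K$. Moreover, $w(v')=w(z_0)+\sum_j(\theta_j/2+\varepsilon_j)(w(z_j)-w(z_0))$ is an integer vector. Thus $0\le\phi(v')\le\phi(v)/2+\Delta/2$. □

Call $Y$ a *block matrix* if its rows and columns have labels and non-negative weights, such that an entry is the product of the two weights when the labels agree, and is 0 otherwise. This property is preserved by deleting, repeating or non-negatively scaling rows and columns.

**Lemma 3.** *A non-negative matrix of rank at most 3 with at most $p$ columns, $p\ge2$, is a sum of at most $27\lceil\log p\rceil$ block matrices.*

*Proof.* The columns generate a pointed cone. In rank at most 2 it has at most two extreme rays, so two block matrices suffice. In rank 3, list its extreme rays cyclically as $v_1,\dots,v_s$, with $s\le p$. Let $\phi_i$ be the facet functional vanishing at $v_i$ and $v_{i+1}$.

Each column is a non-negative combination of three rays. Each row, viewed as a functional on the column space, is a non-negative combination of three of the $\phi_i$. The matrix is therefore a sum of nine matrices obtained from $(\phi_i(v_j))$ by the operations above. It suffices to write $(\phi_i(v_j))$ as a sum of $3\lceil\log s\rceil$ block matrices.

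Let $A=\{a,\dots,b\}$ be a proper interval of indices. We claim that the submatrix with $i\in A$ and $j\notin A$ is a sum of three non-negative matrices of rank at most 1. This is clear if $a=b$. Otherwise, let $\psi$ be a functional that vanishes at $v_a$ and $v_{b+1}$, is negative at $v_{a+1},\dots,v_b$, and is non-negative at the other rays. Evaluation at $v_a$ and $v_{b+1}$ shows that $\phi_a,\phi_b,\psi$ are independent.

For $i\in A$, write $\phi_i=\alpha_1\phi_a+\alpha_2\phi_b+\alpha_3\psi$. Evaluating at $v_{b+1}$, at $v_a$ and then at $v_i+v_{i+1}$ gives $\alpha_1,\alpha_2,\alpha_3\ge0$ in turn. All three functionals are non-negative at $v_j$ for $j\notin A$, which proves the claim.

Now halve $\{1,\dots,s\}$ recursively. The diagonal entries vanish, and each pair $i\ne j$ lies in exactly one product of two sibling intervals. At each of the $\lceil\log s\rceil$ levels, these products have disjoint row sets and disjoint column sets. Each level therefore contributes three block matrices. □

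Let $\kappa(t)$ equal $-1$ for $0\le t<T$, $+1$ for $T\le t<2T$, and 0 otherwise. Put $H_{\ell g}=\kappa(t_\ell(g))$. The next estimate is in the spirit of the discrepancy bound of [11] for integer inner products.

**Lemma 4.** *If $Y$ is a block matrix on $\mathcal L\times\Omega$ whose incident entries are at most $\Gamma$, then $|\langle H,Y\rangle|\le200\,\Gamma\,T^{9/2}$.*

*Proof.*

1. We show that the operator norm of $H$ is at most $14T^{3/2}$. Let $b$ and $g_2$ range over $\mathbb Z$, which cannot decrease the norm, and take Fourier transforms in these coordinates. The norm is then at most the supremum, over $0<\theta\le1/2$, of $|\hat\kappa(\theta)|\,\|E_\theta\|$. Here $E_\theta=(\exp(2\pi\mathrm i\,\theta ag_1))_{a,g_1}$ has order $T$, and
   $$|\hat\kappa(\theta)|=\frac{2\sin^2(\pi T\theta)}{\sin(\pi\theta)}\le\min(\pi^2T^2\theta,\ 1/\theta).$$
   The large sieve inequality [16] states that if the numbers $\theta_j$ are $\delta$-separated modulo 1, then the matrix $(\exp(2\pi\mathrm i\,a\theta_j))$, with $1\le a\le T$, has squared norm at most $T+1/\delta$.

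   If $\theta\le1/T$, the numbers $\theta g_1$ are $\theta$-separated. Then $\|E_\theta\|^2\le2/\theta$, and $|\hat\kappa(\theta)|^2\|E_\theta\|^2\le2\pi^4T^3$.

   If $\theta>1/T$, split the columns into at most $3T\theta$ groups of at most $\lfloor1/\theta\rfloor$ consecutive columns. Each group has squared norm at most $2T$. Then $\|E_\theta\|^2\le6T^2\theta$, and $|\hat\kappa(\theta)|^2\|E_\theta\|^2\le6T^3$. The bound follows since $2\pi^4<14^2$.

2. Let $A_{\lambda i}$ be the set of rows with label $\lambda$ and weight in $[2^i,2^{i+1})$. Define $B_{\lambda j}$ likewise for columns. If $2^{i+j}>\Gamma$, then $A_{\lambda i}\times B_{\lambda j}$ contains no incident pair and contributes 0. Otherwise its contribution is at most $\|H\|\,2^{i+j+2}(|A_{\lambda i}||B_{\lambda j}|)^{1/2}$ in absolute value.

   For a fixed value of $i+j$, the row sets are disjoint and so are the column sets. By Cauchy–Schwarz, the square roots sum to at most $(|\mathcal L||\mathcal G|)^{1/2}=\sqrt3\,T^3$. Summing the geometric series over $i+j$ gives $8\Gamma\|H\|\sqrt3\,T^3\le200\,\Gamma\,T^{9/2}$. □

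*Proof of Proposition 1.* Partition $\Omega$ into at most $(2k)^k$ classes according to $w(p(g))$ modulo $2k$. Fix a class and a line $\ell$. Let $Z$ consist of the points $p(g)$ with $g$ in the class and incident to $\ell$. If $Z$ is non-empty, apply Lemma 2 to $\phi_\ell+1$ with $\Delta=4T^2$. It shows that $\psi_\ell=\phi_\ell+1+4T^2$ is non-negative on $K\cap\operatorname{aff}Z$.

Let $C'_j\subseteq C_j$ be the polyhedral cone generated by the vectors $G_j(p(g))$, $g\in\Omega$. Then $\psi_\ell\ge0$ on the non-empty polyhedron $\{v\in\operatorname{aff}Z:G_j(v)\in C'_j\text{ for all }j\}$. As in Yannakakis' factorization theorem [21], Farkas' lemma gives
$$\psi_\ell(v)=\alpha_0+\sum_{j=1}^r\alpha_j^TG_j(v)\quad\text{on }\operatorname{aff}Z,$$
with $\alpha_0\ge0$ and $\alpha_j$ in the dual cone of $C'_j$. If $Z$ is empty, take all multipliers to be 0.

Each class and each of these $r+1$ terms defines a matrix on $\mathcal L\times\Omega$. Its entry is the value of the term at $p(g)$ if $g$ is in the class, and 0 otherwise. These matrices are non-negative and have rank at most 3. By Lemma 3, their sum $Y$ is a sum of $O((2k)^k(r+1)\log T)$ block matrices.

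At incident pairs, $Y_{\ell g}=\psi_\ell(p(g))\le8T^2$, and the same bound holds for each block matrix. Lemma 4 gives
$$\langle H,Y\rangle=O\big((2k)^k(r+1)\,T^{13/2}\log T\big).$$
On the other hand, for fixed $g$ and $a$, the sum over $b$ is at least
$$\sum_{t=0}^{T-1}\big((t+T)^2-t^2-2\big)\ge T^3/2.$$
Thus $\langle H,Y\rangle\ge|\Omega|T^4/2$, and the proposition follows. □

### 5.2 When the semidefinite constraint is absent or dualized

We say that a formulation of the box *supports the MIQCR scheme* if two conditions hold. First, every point of the box has a lift. Second, for every $(Q,c)$ there is $\beta$, with $Q+\beta\succeq0$, such that the minimum of $f_\beta$ over the feasible points equals the minimum of $f$ over the box. Every exact formulation has this property, with $\beta=-Q$.

We shall use the Horn form, with indices taken cyclically:
$$h(v)=\Big(\sum_{j=1}^5v_j\Big)^2-4\sum_{j=1}^5v_jv_{j+1}.$$
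It is non-negative on $\mathbb R_+^5$, by the Motzkin–Straus theorem [17] for the 5-cycle. It vanishes when two consecutive coordinates are equal and the others are 0. It also satisfies $h(v_1,v_2,v_3,0,0)=(v_1-v_2+v_3)^2$.

**Theorem 3.** *Consider an elementary formulation of $\{0,\dots,u\}^n$, of size $r$ and with $k$ integer variables.*

*(a) If $n\ge2$ and it is exact, then $(2k)^k(r+1)\ge c_2(u+1)^{n/13}$.*

*(b) If $n\ge5$ and it supports the MIQCR scheme, then $(2k)^k(r+1)\ge c_2u^{1/7}$.*

*Proof.* In both parts, the case $T<2$ is absorbed by the constant.

(a) Let $p=\lfloor n/2\rfloor\ge n/3$ and $T=\lfloor((u+1)^p/3)^{1/2}\rfloor$. Read two disjoint groups of $p$ variables as digits in base $u+1$. This defines a linear map $g(x)$ with values in $\mathbb R^2$, and the image of the box contains $\mathcal G$. For each grid point, choose a lift of a preimage.

Let $\phi_\ell$ be the linearization of $t_\ell(g(x))^2$. By exactness it is non-negative at feasible points. Proposition 1, with $\Omega=\mathcal G$, gives $(2k)^k(r+1)\ge c_1\sqrt T/\log T$, which implies (a).

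(b) Let $T=\lfloor(u/3)^{1/3}\rfloor$. We may assume $2^k\le T$, since otherwise the bound holds. For $\ell=(a,b)$, take
$$f(x)=h(ax_1,x_2,bx_3,x_4,x_5).$$
Its minimum on the box is 0. Let $\beta$ be the matrix provided for $f$, and put $S=Q+\beta\succeq0$. At every feasible point,
$$f_\beta=\hat f-\langle S,\,y-xx^T\rangle\ge0.\tag{8}$$

The function $f$ vanishes along the five linearly independent vectors
$$(1,a,0,0,0),\quad(0,b,1,0,0),\quad(0,0,1,b,0),\quad(0,0,0,1,1),\quad(1,0,0,0,a),$$
padded with zeros. Let $d$ be one of them. The points $0,d,\dots,2^kd$ lie in the box, so two of them have lifts whose vectors $w$ agree modulo 2. The midpoint of these lifts is feasible. There $\hat f=0$, and $y-xx^T$ is a positive multiple of $dd^T$. By (8), $d^TSd\le0$, and hence $Sd=0$.

The first five rows and columns of $S$ therefore vanish. Add to the formulation the equations $x_i=0$ and $y_{ij}=0$ for $i>5$ and all $j$. Then (8) becomes $\hat f\ge0$. Since $f(g_1,g_2,1,0,\dots,0)=t_\ell(g)^2$, Proposition 1 applies to lifts of these points, with $\Omega=\mathcal G$ and $\phi_\ell=\hat f$. This gives (b). □

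In particular, an exact elementary formulation of size polynomial in $n\log(u+1)$ needs $(n\log(u+1))^{1-o(1)}$ integer variables. Within this class, binary expansion is optimal up to a logarithmic factor.

### 5.3 When the semidefinite constraint is kept

We now show that the term $\log\log u$ in Theorem 1 is necessary. With too few integer variables, points of very different magnitudes can be averaged. A suitable average makes (1) redundant, and Proposition 1 then applies.

**Theorem 4.** *Let $n\ge20$, and let $u$ exceed an absolute constant. Consider an exact formulation of $\{0,\dots,u\}^n$ defined by (1) and an elementary set $K_0$ of size $r\le2^{\sqrt{\log u}}$. Then it has $k\ge c_3\log\log u$ integer variables.*

*Proof.* By setting the extra entries of $x$ and $y$ to 0, we may assume $n=20$. Fix a lift of each point of the box.

1. *Parameters.* Index the coordinates of $\eta\in\mathbb R^{20}$ by pairs $(j,i)$, with $j\in\{1,\dots,5\}$ taken cyclically and $i\in\{0,1,2,3\}$. Let $\mathcal A$ consist of the origin and the twenty sums of unit vectors $\mathbf e_{j,i}+\mathbf e_{j+1,i}$. These 21 points are affinely independent, because 5 is odd. So there is an absolute positive integer $\omega$ such that
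   $$\omega\sum_{\eta\in\mathcal A}\binom1{\eta'}\binom1{\eta'}^T\succeq21\,\mathrm{Id}\tag{9}$$
   whenever each $\eta'$ is close enough to $\eta$. Put
   $$q=21\omega+1,\qquad T=2^{\lceil4\sqrt{\log u}\rceil},\qquad B=T^7,\qquad W=\lfloor\log u/\log B\rfloor.$$
   The number $W$ is of order $\sqrt{\log u}$. It therefore suffices to derive a contradiction from
   $$q^{(2^{18}+1)k}\le W/36.\tag{10}$$

2. *A family of congruent lifts.* For $g\in\mathcal G$, put $z(g)=(g_1,g_2,4T^2-g_1-g_2)\ge0$. For $\pi\in\{0,\dots,W-1\}^{18}$, the point
   $$\xi(g,\pi)=\big(B^{\pi_1}z(g),\,B^{\pi_2},\dots,B^{\pi_{18}}\big)$$
   lies in the box. Colour it by the vector $w$ of its lift, modulo $q$.

   We use the counting argument behind Erdős' box theorem [9]. For fixed $g$, some colour occupies a fraction at least $q^{-k}$ of the vectors $\pi$. Choose $\pi$ and $\pi'$ independently and uniformly. By 18 applications of Cauchy–Schwarz, all points of $\prod_j\{\pi_j,\pi'_j\}$ have that colour with probability at least $\delta=q^{-2^{18}k}$. By (10), the probability that $\pi_j=\pi'_j$ for some $j$ is at most $18/W\le\delta/2$.

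   Average over $g$, and then take the most frequent colour. We obtain vectors $\pi,\pi'$ that differ in every coordinate, a colour $\chi$, and a set $\Omega\subseteq\mathcal G$ with
   $$|\Omega|\ge\tfrac12\delta q^{-k}T^3\ge T^3/W,$$
   such that $\xi(g,\pi'')$ has colour $\chi$ for all $g\in\Omega$ and all $\pi''\in\prod_j\{\pi_j,\pi'_j\}$. Exchanging coordinates if necessary, assume $\pi_j<\pi'_j$. We call these the small and large exponents.

3. *A change of coordinates.* A line contains at most $T^2$ grid points, and $|\Omega|>T^2$. Hence the vectors $z(g)$, $g\in\Omega$, span $\mathbb R^3$. Choose $z^1,z^2,z^3$ among them with determinant of maximum absolute value. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in that basis.

   Define linear coordinates $\eta$ as follows. Set $(x_1,x_2,x_3)=B^{\pi'_1}\sum_{i=1}^3\eta_{1,i}z^i$. Let the other 17 coordinates be the ratios $x_{j+2}/B^{\pi'_j}$, for $2\le j\le18$, in any fixed order.

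   For each $\eta\in\mathcal A$, a suitable choice of $g\in\Omega$ and of small or large exponents gives a point of colour $\chi$ within $1/B$ of $\eta$ in every coordinate. Let $p_\eta$ be its lift. For $g\in\Omega$, let $p(g)$ be the lift of the point with large exponents for $z(g)$ and for $\eta_{2,0}$, and small exponents elsewhere. It also has colour $\chi$, and all its coordinates $\eta$ lie in $[-1,1]$.

4. *Removing constraint (1).* Let $Y(v)$ be the matrix in (1), transformed by congruence to the coordinates $\eta$. Let $K^*$ be the set of $v\in K_0$ for which all entries of $Y(v)$ lie in $[-1,1]$, and put $w^*=(w-\chi)/q$. Then $K^*$ is elementary of size $r+O(1)$, and the points $p(g)$ are feasible for $(K^*,w^*)$.

   For any $v$ feasible for $(K^*,w^*)$, consider
   $$\bar v=\frac1q\Big(v+\omega\sum_{\eta\in\mathcal A}p_\eta\Big).$$
   It is an average of $q$ points of $K_0$ whose vectors $w$ are congruent modulo $q$. So $\bar v\in K_0$ and $w(\bar v)$ is an integer vector. Since $Y(v)\succeq-21\,\mathrm{Id}$, inequality (9) gives $Y(\bar v)\succeq0$. Thus $\bar v$ is feasible for the original formulation.

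5. *The objective functions.* For $\ell=(a,b)$, the linear form
   $$V(z)=z_2-az_1+(7T^3-b)\frac{z_1+z_2+z_3}{4T^2}$$
   has non-negative coefficients and satisfies $V(z(g))=7T^3+t_\ell(g)$. Put $\gamma_0=7T^3$ and $\gamma_i=V(z^i)$ for $i=1,2,3$. Define
   $$f_\ell=h\Big(\sum_{i=0}^3\gamma_i\eta_{1,i},\ \dots,\ \sum_{i=0}^3\gamma_i\eta_{5,i}\Big).$$
   The first argument equals $\gamma_0\eta_{1,0}+V(x_1,x_2,x_3)/B^{\pi'_1}$. All five arguments are therefore non-negative on the box, and so is $f_\ell$.

   In the coordinates $\eta$, the polynomial $f_\ell$ has coefficients $O(T^6)$ and vanishes on $\mathcal A$. Also, $h(7T^3+t,7T^3,0,0,0)=t^2$. Since $B=T^7$, we get
   $$\hat f_\ell(p_\eta)=O(1/T),\qquad\hat f_\ell(p(g))=t_\ell(g)^2+O(1/T).$$
   Exactness gives $\hat f_\ell(\bar v)\ge0$. For large $u$, it follows that $\hat f_\ell(v)\ge-1$ at every feasible point of $(K^*,w^*)$.

6. *Conclusion.* Proposition 1, applied to $(K^*,w^*)$ with $\phi_\ell=\hat f_\ell$, yields
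   $$(2k)^k(r+O(1))\ge\frac{c_1\sqrt T}{W\log T}=2^{(2-o(1))\sqrt{\log u}}.$$
   By (10), $k\le\log W$, so $(2k)^k=2^{o(\sqrt{\log u})}$. This contradicts $r\le2^{\sqrt{\log u}}$. □

For fixed $n$, program (R) has $O(\log u)$ linear inequalities. Theorems 1 and 4 therefore match.

**Corollary 1.** *Fix $n\ge20$. Among the exact formulations of $\{0,\dots,u\}^n$ defined by $y\succeq xx^T$ and an elementary set of size at most $2^{\sqrt{\log u}}$, the least number of integer variables is $\Theta(\log\log u)$ as $u\to\infty$.*

## 6 Conclusion and future research

Every bounded mixed-integer quadratic program has a polynomial-size convex reformulation with $O(n^2+N\log L)$ integer variables. The saving comes from allowing feasible points with $y\ne xx^T$. Integrality of the product variables ensures that these points are averages of true solutions. For boxes of sufficiently large fixed dimension, the resulting dependence on the bounds is optimal in the class of Corollary 1, and no polylogarithmic-size elementary formulation achieves it within the MIQCR scheme.

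These are results on formulation size, and we make no claim about solver performance. The variables $y_{ij}$ have large ranges, and (R) has fewer integer variables than MIQCR only when $\log u$ is at least of order $n$.

Three questions remain. We do not know whether the term $n^2$ can be reduced. Theorem 4 does not cover formulations with further semidefinite constraints, so these might need even fewer integer variables. Finally, a logarithmic factor separates Theorem 3 from the binary expansion.

## References

1. Ari, C., Hildebrand, R.: Bounded integer quadratic programming via symmetric displacement covers. arXiv:2609.17889 (2026)
2. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* **296**, 625–635 (1993)
3. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* **26**, 193–205 (2001)
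4. Billionnet, A., Elloumi, S., Lambert, A.: Extending the QCR method to general mixed-integer programs. *Mathematical Programming* **131**, 381–401 (2012)
5. Burer, S., Letchford, A.N.: Unbounded convex sets for non-convex mixed-integer quadratic programming. *Mathematical Programming* **143**, 231–256 (2014)
6. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. *SODA* (2018). arXiv:1712.02176
7. Cook, W., Hartmann, M., Kannan, R., McDiarmid, C.: On integer points in polyhedra. *Combinatorica* **12**, 27–37 (1992)
8. Dür, M., Sotirov, R.: Many faces of integer semidefinite programming. arXiv:2611.19255 (2026)
9. Erdős, P.: On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics* **2**, 183–190 (1964)
10. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* **175**, 109–118 (2019)
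11. Hatami, H., Hosseini, K., Lovett, S.: Sign rank vs discrepancy. *Computational Complexity Conference* (2020)
12. Hildebrand, R., Weismantel, R., Zenklusen, R.: Extension complexity lower bounds for mixed-integer extended formulations. *SODA* (2017). arXiv:1611.00707
13. Khachiyan, L., Porkolab, L.: Integer optimization on convex semialgebraic sets. *Discrete and Computational Geometry* **23**, 207–224 (2000)
14. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. *Mathematics of Operations Research* **47**, 720–749 (2022)
15. de Meijer, F., Sotirov, R.: On integrality in semidefinite programming for discrete optimization. *SIAM Journal on Optimization* **34**, 1071–1096 (2024)
16. Montgomery, H.L., Vaughan, R.C.: The large sieve. *Mathematika* **20**, 119–134 (1973)
17. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* **17**, 533–540 (1965)
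18. Vavasis, S.A.: Quadratic programming is in NP. *Information Processing Letters* **36**, 73–77 (1990)
19. Vielma, J.P., Nemhauser, G.L.: Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming* **128**, 49–72 (2011)
20. Wei, L., Xu, T., Yu, K.: On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053 (2026)
21. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43**, 441–466 (1991)
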